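\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{Active Multiple Kernel Learning with the Optimal Number of Labels on Every I.I.D.\ Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active multiple kernel learning (AMKL) seeks the $\mathcal{O}(\sqrt T)$ regret of fully supervised online learning with fewer labels. The existing method still labels a constant fraction of every stream. We determine how many labels this regret requires. For any convex Lipschitz loss, we give an algorithm whose regret against $P$ random-feature kernel classes is at most $10\sqrt T+3\sqrt{T\log P}$ with probability $1-1/T$, even against an adaptive adversary. On an i.i.d.\ stream it requests only $\mathcal{O}(\log^2T)$ labels, unless one of the classes contains a Bayes predictor. No margin, noise or curvature condition is needed, and this part runs in polynomial time and extends to exact kernels. On the remaining i.i.d.\ streams, the number of labels is bounded by an explicit functional of the distribution. For nondegenerate losses, including the absolute, logistic and squared losses, we prove a matching lower bound for each individual distribution. Thus no learner with such a regret guarantee saves more than a factor independent of $T$, even if it knows the distribution.
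\end{abstract}

\section{Introduction}

Kernel methods turn the learning of a nonlinear function into a linear problem, but their accuracy depends on the kernel. Multiple kernel learning lets the data choose from a dictionary of $P$ kernels \cite{gonen}. For streaming data, online multiple kernel learning (OMKL) trains one predictor per kernel and combines them. With random features (RF) \cite{rahimi}, it has a fixed cost per round and regret $\mathcal{O}(\sqrt T)$ over $T$ rounds \cite{shen}.

OMKL reads every label, although labels are often the expensive part of the data. Hong and Chae \cite{hong} introduced active multiple kernel learning (AMKL), which skips a label when the kernels nearly agree. Their main theorem asserts that the regret remains $\mathcal{O}(\sqrt T)$. However, AMKL skips at most a constant number $M$ of consecutive labels, so it always requests at least $T/(M+1)$. Its analysis assumes a triangle inequality for the loss, and that agreement at one input implies agreement everywhere. Moreover, the asserted bound fails on some sequences (Remark~\ref{rem:counter}).

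In the worst case, regret $\mathcal{O}(\sqrt T)$ requires $\Omega(T)$ labels \cite{cls}. The natural goal is therefore to keep the regret guarantee on all streams and to save labels on those that permit it. The closest results concern finitely many classifiers. Karimi et al.\ \cite{karimi} bound the number of requests by a term of order $\sqrt T$ plus twice the loss of the best classifier. Castro, Hellstr\"om and van Erven \cite{castro} use about $\sqrt T/\Delta^2$ labels when the best expert leads all others by a gap $\Delta$. A kernel class is a continuum and has no such gap. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hoeven} save labels through a negative variance term, which requires a strongly convex loss. For kernel classes under a worst-case regret guarantee, we know of no earlier polylogarithmic label bound and no matching lower bound for individual distributions.

{\bf Our contributions:} Call a distribution {\em well-specified} if a kernel class contains a Bayes predictor, and {\em misspecified} otherwise.
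\begin{itemize}
\item We propose AMKL with challengers (AMKL-C). It has the regret order of OMKL against adaptive adversaries, without the two extra assumptions of \cite{hong}. On every misspecified i.i.d.\ stream it uses $\mathcal{O}(\log^2T)$ labels, also for infinite-dimensional kernels. With random features, misspecification typically holds with probability one (Example~\ref{ex:generic}).
\item We add an adaptive request rate (AMKL-CR), which covers well-specified streams. Examples of the resulting label counts are $T^{1/4}\log T$, $\sqrt T\log T$, and $T^a\log T$ for any $a\in(0,1)$.
\item We prove that these counts have the optimal order in $T$, logarithms included, for {\em every} distribution. As in universal learning \cite{bousquet}, the constants depend on the distribution. We show that this is unavoidable.
\end{itemize}

Several ingredients come from earlier work. Exchanging negative regret or negative excess risk for labels appears in \cite{puchkin,hoeven}. Importance-weighted requests are from \cite{cls,iwal}, and monitoring a stochastic strategy with an adversarial fallback is from \cite{bubeck}. Ratios of variances to squared gaps govern pool-based active learning in \cite{katz}. Our proofs also use the passage from regret bounds to martingale bounds \cite{rakhlin} and the change-of-measure method for bandits \cite{kaufmann}.

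Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:ana} states and proves the theorems, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:con} concludes. The longer lemmas are proved in the appendices.

{\em Notations:} We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The relation $\asymp$ means equality up to constant factors. For a distribution $\nu$ of $(\xv,y)$, $\nu_{\xv}$ is the conditional law of $y$ and $\|\cdot\|_\infty$ is the essential supremum under $\nu$.

\section{Preliminaries}\label{sec:pre}

For each kernel $\kappa_i$, $i\in[P]$, frequencies $\vv_{i,1},\dots,\vv_{i,D}$ are drawn from its spectral density and then held fixed. They define the unit vectors
\[
\zv_i(\xv)=D^{-1/2}\big(\sin\langle\vv_{i,j},\xv\rangle,\ \cos\langle\vv_{i,j},\xv\rangle\big)_{j\in[D]},\qquad \xv\in\mathbb{R}^d .
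\]
The learner competes with $\Fc=\{\xv\mapsto\langle\theta,\zv_i(\xv)\rangle:\theta\in\Theta_i,\ i\in[P]\}$. We speak of {\em exact kernels} when instead $\zv_i(\xv)=\kappa_i(\xv,\cdot)$ lies in a separable reproducing kernel Hilbert space and $\kappa_i(\xv,\xv)=1$. We use the usual conditions in normalized form.
\begin{itemize}
\item {\bf (a1)} Predictions lie in $[-1,1]$. The loss $\Lc(a,y)$ is bounded and measurable, and it is convex and $1$-Lipschitz in $a\in[-1,1]$.
\item {\bf (a2)} Each $\Theta_i$ is a closed convex subset of the unit ball with nonempty interior.
\end{itemize}

The horizon $T\ge64$ is known. In round $t$, the environment fixes $(\xv_t,y_t)$, possibly depending on all earlier rounds. The learner sees $\xv_t$, predicts $\hat y_t$ and chooses $a_t\in\{0,1\}$. It then sees $y_t$ only if $a_t=1$. With $\ell_t(f)=\Lc(f(\xv_t),y_t)$, define
\[
{\rm regret}_T=\sum_{t=1}^T\Lc(\hat y_t,y_t)-\min_{f\in\Fc}\sum_{t=1}^T\ell_t(f),\qquad N=\sum_{t=1}^Ta_t .
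\]

We need two standard facts, both valid for every sequence \cite{plg,orabona}. First, OMKL runs projected online gradient descent (OGD) with step $2/\sqrt T$ for each kernel and averages the predictions by exponential weights with rate $\sqrt{2\log P/T}$. On at most $T$ labeled samples, its regret is at most
\begin{equation}\label{eq:omkl}
B_T=2\sqrt T+\sqrt{2T\log P}.
\end{equation}
Second, let $\|\nabla_s\|\le1$ and let $w_s$ be real weights. Projected OGD on $\Theta_i$ with gradients $w_s\nabla_s$ and steps $(2/\sum_{j\le s}w_j^2)^{1/2}$, making no move while this sum is zero, satisfies
\begin{equation}\label{eq:ogd}
\sum_{s\le t}w_s\langle\nabla_s,\theta_s-\theta\rangle\le3\Big(\sum_{s\le t}w_s^2\Big)^{1/2}\quad\text{for all $t$ and }\theta\in\Theta_i .
\end{equation}
The {\em local learner} of kernel $i$ is this recursion with $\nabla_s$ a subgradient of $\ell_s$ at $\theta_s$. We denote its predictor by $f_{s,i}\in\Fc$. It needs $y_s$ only if $w_s\ne0$.

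\begin{remark}\label{rem:counter}
Theorem~2 of \cite{hong} does not hold for all sequences. Take the absolute loss, unit balls, $4\mid T$ and $\xv_t=\mathbf{0}$ for all $t$. All kernel functions then coincide, so the extra assumptions there hold, and its Algorithm~2 with $M=1$ labels exactly the odd rounds. Let the odd labels alternate between $+1$ and $-1$, and let the even labels be $+1$. With OGD step $\eta_l$, all predictions lie in $\{0,\eta_l\}$, so the learner loses at least $(1-\eta_l)T$. The comparator $\theta=\zv_1(\mathbf{0})$ loses $T/2$. We therefore randomize our requests and use no result of \cite{hong}.
\end{remark}

\section{Methods}\label{sec:alg}

Both algorithms take a confidence parameter $\delta\in(0,1)$. They request $y_s$ by a fresh coin with probability $q_s$, and we put $w_s=a_s/q_s$. They keep a copy of OMKL, called the {\em backup}, which is trained on exactly the rounds in which it predicts. Each component below numbers its own rounds $s=1,2,\dots$

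\subsection{The Proposed AMKL-C}

A predictor that beats all of $\Fc$ builds up a lead that grows linearly in time. An adversary needs many rounds to erase this lead, so sparse checks suffice to protect it.

Let $\Cc$ be a nonempty set of at most $T$ measurable functions $\mathbb{R}^d\to[-1,1]$, called {\em challengers}. By default, $\Cc$ consists of the first $T$ terms of a fixed enumeration of the step functions with rational values on finitely many rational boxes. Under every Borel probability measure, these functions are $L^1$-dense among $[-1,1]$-valued functions. Put $\Lambda_0=\log(16PT^3/\delta)$.

{\em i) Screening step:} The backup predicts, the label is requested, and $P$ local learners are updated with weight one. After the $m$-th screening round, we test whether some $h\in\Cc$ satisfies
\begin{equation}\label{eq:screen}
\min_{i\in[P]}\sum_{s\le m}\big[\ell_s(f_{s,i})-\ell_s(h)\big]\ge30\sqrt{m\Lambda_0}.
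\end{equation}
At the first success we freeze $h$ and $m$, set $\alpha=\sqrt{\Lambda_0/m}$, and pass to the audit step. The left side of \eqref{eq:screen} is at most $2m$, so $\alpha\le1/15$.

{\em ii) Audit step:} We predict with $h$ and use $q_s=\min\{1,m/s\}$. Fresh local learners are trained with weights $w_s$. After audit round $t$ we compute
\begin{equation}\label{eq:audit}
G_t=\min_{i\in[P]}\sum_{s\le t}w_s\big[\ell_s(f_{s,i})-\ell_s(h)\big]-20\alpha\bar t,\qquad\bar t=\max\{t,m\}.
\end{equation}

{\em iii) Fallback step:} Once $G_t<-2\sqrt T$, the backup predicts and every label is requested until the end.

A round costs $\mathcal{O}(P)$ projected gradient steps and at most $|\Cc|$ challenger evaluations.

\subsection{The Proposed AMKL-CR}

On a well-specified stream no challenger beats $\Fc$. Still, a comparator far from optimal falls behind, and one close to our predictor cannot gain quickly. The following {\em rate routine} balances these two effects.

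Let $\Nc\subset\Fc$ approximate every $f\in\Fc$ within $1/T$ uniformly on $\mathbb{R}^d$. A packing argument gives $|\Nc|\le P(3T)^{2D}$. Put
\[
\Lambda=\log(16|\Nc|^2T^3/\delta),\qquad K=2\cdot10^4 .
\]
Let $\|u\|_*$ be the maximum of $|u|$ over the first $\lceil\sqrt T\rceil$ inputs of the stream, which are set aside before the routine starts.

{\em i) Estimation step:} After its round $\tau=2^k$, $k\ge0$, the routine finds a minimizer $g_k\in\Nc$ of $\sum_{s\le\tau}w_s\ell_s$. For $f,g\in\Nc$ it computes
\begin{align*}
\hat\beta_k(f)&=\sum_{s\le\tau}w_s[\ell_s(f)-\ell_s(g_k)], &
\hat b_k(f,g)&=\hat\beta_k(f)+\hat\beta_k(g)+\sqrt\tau,\\
V_k(f,g)&=\sum_{s\le\tau}w_s[\ell_s(f)-\ell_s(g)]^2, &
\hat\rho_k&=\frac1\tau+\max_{f,g\in\Nc}\Big[\frac{\|f-g\|_*}{\hat b_k(f,g)}+\frac{V_k(f,g)}{\hat b_k(f,g)^2}\Big].
\end{align*}

{\em ii) Labeling step:} Let $k_0$ be the first $k$ with $K\Lambda\hat\rho_k\le1$. The rounds $s\le2^{k_0}$ form the {\em warm-up}, in which $q_s=1$ and a separate copy of OMKL predicts. {\em Epoch} $k$ consists of the rounds $2^k<s\le2^{k+1}$. In epoch $k\ge k_0$, the routine predicts with $g_k$ and uses $q_s=\min\{1,K\Lambda\hat\rho_k\}$.

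{\em iii) Checking step:} For $f\in\Nc$ and each power of two $r\in[1,T]$, let $Y_s(f)=\ell_s(f)-\Lc(\hat y_s,y_s)$ and
\[
\zeta_s(f,r)=\begin{cases}w_sY_s(f)-\frac\Lambda r\,w_s^2Y_s(f)^2,&\text{if }2\Lambda|f(\xv_s)-\hat y_s|\le rq_s,\\-2,&\text{otherwise.}\end{cases}
\]
Put $Z_t(f,r)=\sum_{2^{k_0}<s\le t}\zeta_s(f,r)$. After each round $t>2^{k_0}$, the routine checks that
\begin{equation}\label{eq:check}
\hat\beta_{k_0}(f)+\max_r\,[Z_t(f,r)-r]\ge-2\sqrt T\quad\text{for all }f\in\Nc .
\end{equation}
Once this fails, all later rounds of the routine are labeled and predicted by the backup.

\begin{algorithm}[h]
\caption{AMKL-CR}
\begin{enumerate}
\item For $\lceil\sqrt T\rceil$ rounds, predict $0$, request nothing, and store the inputs.
\item Give the following rounds to the rate routine, except that each round in which it requests a label is followed by one screening round.
\item As soon as \eqref{eq:screen} holds, stop the routine and continue with the audit and fallback steps of AMKL-C.
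\end{enumerate}
\end{algorithm}

\section{Regret and Label Analysis}\label{sec:ana}

Conditions (a1) and (a2) are in force throughout. Statements about AMKL-C also hold for exact kernels.

\begin{theorem}\label{thm:regret}
Against any adaptive environment, AMKL-C and AMKL-CR each satisfy, with probability at least $1-\delta$,
\[
{\rm regret}_T\le10\sqrt T+3\sqrt{T\log P}.
\]
\end{theorem}

For the label bounds, the stream is i.i.d.\ with law $\nu$. Let $R(f)=\EE\,\ell_1(f)$. The law $\nu$ is well-specified if $\min_{\Fc}R$ equals the infimum of $R$ over all measurable $[-1,1]$-valued functions.

\begin{theorem}\label{thm:mis}
Suppose that $\Gamma=\min_{\Fc}R-\min_{\Cc}R>0$ and $\sqrt T\ge408\Lambda_0/\Gamma$. Then both algorithms satisfy
\[
\EE N\le C\,\Gamma^{-2}\log(PT/\delta)\log T
\]
with an absolute constant $C$.
\end{theorem}

For well-specified $\nu$, put $\Delta(f)=R(f)-\min_\Fc R$, $W(f,g)=\EE[\ell_1(f)-\ell_1(g)]^2$, and
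\begin{equation}\label{eq:n}
n_\nu(\epsilon)=1+\sup_{f,g\in\Fc}\Big[\frac{\|f-g\|_\infty}{\Delta(f)+\Delta(g)+\epsilon}+\frac{W(f,g)}{(\Delta(f)+\Delta(g)+\epsilon)^2}\Big].
\end{equation}
For misspecified $\nu$, put $n_\nu\equiv1$. In both cases define
\[
\Psi_\nu(T,\lambda)=\sum_{k=0}^{\lfloor\log_2T\rfloor}\min\big\{2^k,\ \lambda\,n_\nu(2^{-k/2})\big\}.
\]
Let $\mathcal V$ be the linear span of the RF class $\Fc$, and let $\pi_\nu=\inf_{u\in\mathcal V}\Pr(|u(\xv)|\ge\|u\|_\infty/2)$. This number is positive. Indeed, the unit sphere of $(\mathcal V,\|\cdot\|_\infty)$ has a finite $1/4$-net, and each of its members exceeds $3/4$ in absolute value with positive probability.

\begin{theorem}\label{thm:well}
If $\nu$ is well-specified and $\sqrt T\ge\Lambda/\pi_\nu$, then AMKL-CR satisfies $\EE N\le C\,\Psi_\nu(T,\Lambda)$ with an absolute constant $C$.
\end{theorem}

The lower bound needs labels that push the prediction in either direction.
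\begin{itemize}
\item {\bf (a3)} There are $c_0>0$ and labels $y_+,y_-$ such that, on $[-1,1]$, all slopes of $\Lc(\cdot,y_+)$ are at most $-c_0$ and all slopes of $\Lc(\cdot,y_-)$ are at least $c_0$.
\end{itemize}
This holds for the absolute, hinge and logistic losses when $\pm1$ are possible labels, and for the squared loss $(a-y)^2/6$ with labels in $[-2,2]$. Call a learner {\em $(A,\delta)$-safe} if $\Pr({\rm regret}_T>A\sqrt T)\le\delta$ for every fixed sequence. Such a learner may depend on $\nu$ and $T$ in any way.

\begin{theorem}\label{thm:lower}
Assume (a3). For every $\nu$ and $A>0$ there are $c>0$ and $T_0$, depending only on $(\nu,\Fc,\Lc,A)$, with the following property. If $T\ge T_0$ and $\delta\le2^{-10}$, then every $(A,\delta)$-safe learner satisfies, on the i.i.d.\ stream with law $\nu$,
\[
\EE N\ge c\,\Psi_\nu(T,\log(1/\delta)).
\]
For misspecified $\nu$ this also holds with exact kernels.
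\end{theorem}

\begin{corollary}\label{cor}
Assume (a3). Let $\delta=T^{-a}$ for a fixed $a>0$, and use the default challengers. For every $\nu$, AMKL-CR has $\EE N\asymp\Psi_\nu(T,\log T)$ as $T\to\infty$, and for no fixed $A$ can $(A,\delta)$-safe learners attain a smaller order. For misspecified $\nu$ this order is $\log^2T$, and AMKL-C attains it.
\end{corollary}
\begin{IEEEproof}
Both $\Lambda_0$ and $\Lambda$ are of order $\log T$. If $\nu$ is misspecified, the density of the challengers makes $\Gamma$ converge to a positive limit. Now apply Theorems~\ref{thm:regret}--\ref{thm:lower}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:regret}}

We write $\EE_s$ for expectation given the rounds before $s$.

\begin{lemma}\label{lem:conc}
Let $(\xi_s)$ be adapted with $|\xi_s|\le1$. With probability at least $1-e^{-\lambda}$, for all $t$,
\[
\sum_{s\le t}(\xi_s-\EE_s\xi_s)\le\sum_{s\le t}\EE_s\xi_s^2+\lambda .
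\]
\end{lemma}
\begin{IEEEproof}
Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\EE_se^{\xi_s}\le\exp(\EE_s\xi_s+\EE_s\xi_s^2)$. Apply Ville's maximal inequality to the resulting nonnegative supermartingale.
\end{IEEEproof}

The next lemma says that neither test overestimates the learner's lead.

\begin{lemma}\label{lem:valid}
Against any adaptive environment, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(i)] In the audit step, $\sum_{s\le t}[\ell_s(f)-\ell_s(h)]\ge G_t$ for all $t$ and $f\in\Fc$.
\item[(ii)] In the rate routine, $\sum_{2^{k_0}<s\le t}Y_s(f)\ge Z_t(f,r)-r$ for all $t$, $r$ and $f\in\Nc$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:valid}.
\end{IEEEproof}

Work on this event. Fix $f\in\Fc$ and a $1/T$-approximation $f'\in\Nc$. We split the rounds into four groups.
\begin{itemize}
\item The first $\lceil\sqrt T\rceil$ rounds contribute at most $\sqrt T+1$ to the regret against $f$.
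\item The rounds predicted by the backup contribute at most $B_T$.
\item Against $f'$, the warm-up contributes at most $B_T-\hat\beta_{k_0}(f')$, by \eqref{eq:omkl} with comparator $g_{k_0}$. If it never ends, it contributes at most $B_T$. The check \eqref{eq:check} is passed after all checked rounds except possibly the last. By (ii), the checked rounds contribute at most $\hat\beta_{k_0}(f')+2\sqrt T+2$. Returning from $f'$ to $f$ costs at most $1$.
\item In the same way, (i) shows that the audit rounds contribute at most $2\sqrt T+2$.
\end{itemize}
The total is at most $2B_T+5\sqrt T+6\le10\sqrt T+3\sqrt{T\log P}$. AMKL-C has only the second and fourth groups and needs no net. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:mis} and Theorem~\ref{thm:well}}

Each round is assigned to a component before its sample is drawn. We may therefore regard the components as reading independent i.i.d.\ sequences.

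Let $f^\star$ minimize $R$ over $\Fc$ and put $\Gamma_h=R(f^\star)-R(h)$. Loss differences lie in $[-2,2]$, and $R(f_{s,i})\ge R(f^\star)$. By the Azuma--Hoeffding inequality, except with probability $2PT^2e^{-\Lambda_0}\le1/T$, the screening sequence satisfies
\begin{align}
\sum_{s\le m}[\ell_s(f_{s,i})-\ell_s(h)]&\ge m\Gamma_h-3\sqrt{m\Lambda_0},\label{eq:s1}\\
\sum_{s\le m}[\ell_s(f^\star)-\ell_s(h)]&\le m\Gamma_h+3\sqrt{m\Lambda_0}\label{eq:s2}
\end{align}
for all $m\le T$, $i\in[P]$ and $h\in\Cc$. By \eqref{eq:ogd}, the local learner of the kernel of $f^\star$ loses at most $3\sqrt m$ more than $f^\star$. Together with \eqref{eq:s2}, this shows that any $h$ passing \eqref{eq:screen} has
\begin{equation}\label{eq:gap}
\Gamma_h\ge24\alpha>0 .
\end{equation}

We first prove Theorem~\ref{thm:mis}. By \eqref{eq:s1}, there are at most
\[
m^*=\lceil33^2\Lambda_0/\Gamma^2\rceil\le34^2\Lambda_0/\Gamma^2
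\]
screening rounds. Hence at most $2m^*+1$ labels precede the audit step.

Condition on the history up to that step. For fixed $t$ and $i$, apply Lemma~\ref{lem:conc} to $\xi_s=-\frac{\alpha m}{2\bar t}w_s[\ell_s(f_{s,i})-\ell_s(h)]$, $s\le t$. Since $1/q_s\le\bar t/m$, we have $|\xi_s|\le1$ and $\sum_s\EE_s\xi_s^2\le\Lambda_0$. Thus, except with probability $PTe^{-\Lambda_0}\le1/T$, for all $t$,
\[
G_t\ge t\Gamma_h-4\alpha\bar t-20\alpha\bar t\ge-24\alpha m\ge-816\Lambda_0/\Gamma\ge-2\sqrt T ,
\]
where the second inequality uses \eqref{eq:gap}. So the fallback does not occur. The audit step requests at most $\sum_sq_s\le m^*(1+\log T)$ labels in expectation, and the exceptional events add at most $2$ to $\EE N$. This proves Theorem~\ref{thm:mis}.

Theorem~\ref{thm:well} rests on the following lemma.

\begin{lemma}\label{lem:rate}
Under the conditions of Theorem~\ref{thm:well}, with probability at least $1-1/T$, the check \eqref{eq:check} never fails and, in every epoch $k$,
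\[
q_s\le63K\Lambda\,2^{-k}n_\nu(2^{-k/2}).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

If $\nu$ is well-specified, \eqref{eq:gap} is impossible. The audit step is therefore reached with probability at most $1/T$. Epoch $k$ has $2^k$ rounds, so by Lemma~\ref{lem:rate} the routine requests $\EE\sum_sq_s\le2+63K\Psi_\nu(T,\Lambda)$ labels in expectation. Screening at most doubles this number. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

We change the label law on one time interval in two ways, chosen so that no prediction is good for both. A safe learner must then request enough labels there to notice the change.

Let $R_\xv(a)=\int\Lc(a,y)\,d\nu_\xv$ and $\phi_f(\xv)=R_\xv(f(\xv))-\min_aR_\xv(a)\in[0,2]$. Let $N_J$ be the number of requests in a time interval $J$, and put $A'=2A+39$. Both lemmas below assume (a3) and concern an $(A,\delta)$-safe learner with $\delta\le2^{-10}$.

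\begin{lemma}\label{lem:two}
Let $f_0,f_1\in\Fc$ and $\phi=\phi_{f_0}+\phi_{f_1}$. Suppose that label laws $\nu^0_\xv,\nu^1_\xv$ and a function $\sigma$ satisfy, for almost every $\xv$, the bounds $0\le\sigma(\xv)\le\bar\sigma$, ${\rm KL}(\nu_\xv\|\nu^j_\xv)\le I$ for $j=0,1$, and
\begin{equation}\label{eq:sep}
\sum_{j=0}^1\int[\Lc(a,y)-\Lc(f_j(\xv),y)]\,d\nu^j_\xv\ge\sigma(\xv)-2\phi(\xv)\quad\text{for all }a\in[-1,1].
\end{equation}
Put $\mu=\EE[\sigma-2\phi]$. If an interval of rounds $J=(t,t']\subseteq[T]$ satisfies
\begin{equation}\label{eq:long}
|J|\mu/2\ge t\,\EE\phi+A'\sqrt T,
\end{equation}
then, under $\nu$,
\[
\EE N_J\ge\tfrac18\min\big\{|J|\mu/\bar\sigma,\ \log(1/\delta)/I\big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\begin{lemma}\label{lem:interval}
There are an integer $Q\ge2$ and $c>0$, depending only on $(\nu,\Fc,\Lc,A)$, such that every integer $t\in[\sqrt T,T/Q]$ satisfies
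\[
\EE N_{(t,Qt]}\ge c\min\big\{t,\ n_\nu(\sqrt T/t)\log(1/\delta)\big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:interval}.
\end{IEEEproof}

Consider the integers $t_j=\lfloor T/Q^j\rfloor$, $j\ge1$, that are at least $\sqrt T$. For large $T$ there is at least one, and the intervals $(t_j,Qt_j]$ are disjoint. For each $0\le k\le\log_2T$, choose a $t_j$ within a factor $2Q$ of $\sqrt{2^kT}$. Each $j$ is chosen $\mathcal{O}(\log Q)$ times.

By \eqref{eq:n}, $n_\nu$ is nonincreasing and $n_\nu(\epsilon/v)\le v^2n_\nu(\epsilon)$ for $v\ge1$. Hence $n_\nu(2^{-k/2})\le4Q^2n_\nu(\sqrt T/t_j)$. Also $2^k\le2Qt_j$. Summing Lemma~\ref{lem:interval} over $j$ proves the theorem. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}

We evaluate Corollary~\ref{cor} with $\delta=1/T$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Optimal order of the expected number of labels. The method of \cite{hong} uses $\Theta(T)$ in every row.}\label{tab}
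\begin{tabular}{l|l|c}
\hline
Loss & Stream & Labels\\\hline
Any loss with (a1), (a3) & misspecified & $\log^2T$\\
Squared & well-specified, noiseless & $T^{1/4}\log T$\\
Squared & well-specified, noisy & $\sqrt T\log T$\\
Absolute & well-specified, noise exponent $\gamma$ & $T^{\gamma/(1+\gamma)}\log T$\\
Absolute & fair-coin labels & $T$\\\hline
\end{tabular}
\end{table}

\begin{example}\label{ex:generic}
Fix $\nu$ before drawing the frequencies. Suppose that $\xv$ has a density, and that the Bayes predictor is almost everywhere unique and not almost everywhere zero. Then $\nu$ is misspecified with probability one, so $\Theta(\log^2T)$ labels are necessary and sufficient.

Indeed, every member of $\Fc$ is a trigonometric polynomial. By analyticity, at most one such polynomial agrees almost everywhere with the Bayes predictor. If it exists, its set of frequencies is fixed, finite and nonempty. The vectors $\pm\vv_{i,j}$ have densities and almost surely miss this set.
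\end{example}

In the next two examples, $y=f^\star(\xv)+e$ with $f^\star\in\Fc$, and $v=\|f-f^\star\|_\infty+\|g-f^\star\|_\infty$. We always have $\|f-g\|_\infty\le v$ and $W(f,g)\le v^2$, and all $L^p$ norms are equivalent on $\mathcal V$. Lower bounds on \eqref{eq:n} follow by taking $g=f^\star$ and moving $f$ along a segment from $f^\star$ in its kernel class.

\begin{example}
For the squared loss with $\EE[e\mid\xv]=0$, we have $\Delta(f)+\Delta(g)\asymp v^2$. If $e=0$, then $W=\mathcal{O}(v^4)$, so $n_\nu(\epsilon)\asymp\sup_vv/(v^2+\epsilon)\asymp\epsilon^{-1/2}$. If $\EE e^2>0$, then $W(f,f^\star)\ge\EE[e^2(f-f^\star)^2]/9$. By (a2) and $\|\zv_i\|=1$, this is of order $v^2$ along some segment. Hence $n_\nu(\epsilon)\asymp\epsilon^{-1}$.
\end{example}

\begin{example}
For the absolute loss, let $e\in[-1,1]$ be symmetric and independent of $\xv$, with $\Pr(|e|\le s)\asymp s^\gamma$ on $(0,1]$ for some $\gamma>0$. Since $\EE|e-u|-\EE|e|=\int_0^{|u|}\Pr(|e|\le s)\,ds$, we get $\Delta(f)+\Delta(g)\asymp v^{1+\gamma}$. Also $W(f,f^\star)\asymp v^2$ for small $v$. Hence $n_\nu(\epsilon)\asymp\epsilon^{-2\gamma/(1+\gamma)}$.

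If instead $y=\pm1$ is a fair coin independent of $\xv$, every predictor is a Bayes predictor, and $n_\nu(\epsilon)\asymp\epsilon^{-2}$.
\end{example}

\begin{remark}
No learner is within a constant factor of the optimum uniformly in $\nu$. Fix a large $T$, the absolute loss, an atomless law for $\xv$, and an $(A,1/T)$-safe learner. On fair-coin labels it requests at least $cT$ labels in expectation.

Split the inputs into $M$ cells of equal mass, let $h$ have an independent random sign on each cell, and set $y=h(\xv)$. Averaged over $h$, this stream is within total variation $T^2/M$ of the fair-coin stream. Moreover, $\EE_h\|\EE_\xv[h\zv_i]\|^2\le1/M$, so $\min_\Fc R\ge1/2$ except with probability $4P/M$. For large $M$, some $h$ therefore has $\min_\Fc R\ge1/2$ and forces $cT/2$ requests. On that stream, AMKL-C with $\Cc=\{h\}$ uses $\mathcal{O}(\log^2T)$ labels.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

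For every i.i.d.\ stream, we found the order of the number of labels needed to keep a high-probability $\mathcal{O}(\sqrt T)$ regret guarantee in RF-based multiple kernel learning. One algorithm attains it without knowing the distribution. The order is $\log^2T$ whenever the dictionary misses the Bayes predictor.

Some questions remain. The rate routine enumerates a net of size exponential in $D$, so an efficient optimal method for well-specified streams is open. So is the well-specified rate for exact kernels. For constant $\delta$, our upper and lower bounds may differ by a factor $\log T$. Our results are theoretical, and the numerical constants are not tuned for practice.

\appendices

\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

(i) Condition on the history before the audit step, and fix $t$ and $i$. For $s\le t$ we have $1/q_s\le\bar t/m$. Lemma~\ref{lem:conc} with $\xi_s=(w_sm/\bar t)^2$ gives, except with probability $e^{-\Lambda_0}$,
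\begin{equation}\label{eq:w}
\sum_{s\le t}w_s^2\le(2m+\Lambda_0)\frac{\bar t^2}{m^2}\le\frac{3\bar t^2}m,\qquad\text{and hence}\qquad\sum_{s\le t}(1-w_s)^2\le\frac{4\bar t^2}m .
\end{equation}

Let $\theta_s$ be the parameter of $f_{s,i}$ and let $\nabla_s$ be the subgradient of $\ell_s$ there, whether or not it is observed. For the analysis only, let $\theta'_s$ be the OGD sequence of \eqref{eq:ogd} with the same $\nabla_s$ and weights $1-w_s$. Put
\[
U_s=\ell_s(f_{s,i})-\ell_s(h)+\langle\nabla_s,\theta'_s-\theta_s\rangle .
\]
For any $f$ with parameter $\theta\in\Theta_i$, convexity gives
\begin{align*}
\ell_s(f)-\ell_s(h)&\ge\ell_s(f_{s,i})-\ell_s(h)+\langle\nabla_s,\theta-\theta_s\rangle\\
&=w_s[\ell_s(f_{s,i})-\ell_s(h)]+(1-w_s)U_s+w_s\langle\nabla_s,\theta-\theta_s\rangle+(1-w_s)\langle\nabla_s,\theta-\theta'_s\rangle .
\end{align*}
By \eqref{eq:ogd} and \eqref{eq:w}, the last two terms sum over $s\le t$ to at least $-12\bar t/\sqrt m\ge-12\alpha\bar t$, for all $\theta$ at once.

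Next, $|U_s|\le4$, and $U_s$ is determined before the coin of round $s$. So $\xi_s=\frac{\alpha m}{4\bar t}(w_s-1)U_s$ is conditionally centered, with $|\xi_s|\le1$ and $\sum_{s\le t}\EE_s\xi_s^2\le\Lambda_0$. By Lemma~\ref{lem:conc}, $\sum_{s\le t}(1-w_s)U_s\ge-8\alpha\bar t$ except with probability $e^{-\Lambda_0}$. A union bound over $t$ and $i$ proves (i) with failure probability at most $2PTe^{-\Lambda_0}\le\delta/2$.

(ii) Fix $f$ and $r$, and put $\eta=\Lambda/r$. In the first case of the definition of $\zeta_s$, we have $|\eta w_sY_s|\le1/2$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the average of $e^{\eta\zeta_s}$ over the coin is at most $1+\eta Y_s\le e^{\eta Y_s}$. In the second case $\zeta_s\le Y_s$. Hence $\exp(\eta\sum_s(\zeta_s-Y_s))$ is a supermartingale. It ever exceeds $e^{\Lambda}$ with probability at most $e^{-\Lambda}$. The union bound costs $|\Nc|Te^{-\Lambda}\le\delta/2$.

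\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

We let the routine run for $T$ rounds while ignoring \eqref{eq:check}, and show at the end that the check would not have failed.

Put $\Delta^\circ(f)=R(f)-\min_\Nc R$. For $\tau=2^k\le T$, define the deterministic quantities
\begin{align*}
\beta_k(f)&=\tau\Delta^\circ(f),&b_k(f,g)&=\beta_k(f)+\beta_k(g)+\sqrt\tau,\\
\rho_k&=\frac1\tau+\max_{f,g\in\Nc}\Big[\frac{\omega}{b_k}+\frac{\tau W}{b_k^2}\Big],&p_k&=10^3\Lambda\rho_k .
\end{align*}
Here $\omega=\|f-g\|_\infty$, and we omit the arguments $(f,g)$. Each term of $\rho_k$ is nonincreasing in $k$. Since $\Delta\le\Delta^\circ+1/T$, we have $\tau(\Delta(f)+\Delta(g)+\tau^{-1/2})\le3b_k$. Therefore
\begin{equation}\label{eq:rhon}
\rho_k\le9\,n_\nu(\tau^{-1/2})/\tau .
\end{equation}

{\em Step 1: a comparison principle.} Let $\beta,\beta'$ be functions on $\Nc$ with minimum $0$, attained at $f^\circ$ and $g'$ respectively. For $s>0$, put $b(f,g)=\beta(f)+\beta(g)+s$ and define $b'$ likewise. Suppose that
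\[
|(\beta'-\beta)(f)-(\beta'-\beta)(g)|\le b(f,g)/12\quad\text{for all }f,g .
\]
The pair $(f^\circ,g')$ gives $\beta'(f^\circ)+\frac{11}{12}\beta(g')\le s/12$. The pair $(f,f^\circ)$ then gives $|\beta'(f)-\beta(f)|\le\beta(f)/12+s/6$. Consequently,
\begin{equation}\label{eq:comp}
\beta(g')\le s/11,\qquad b/2\le b'\le3b/2 .
\end{equation}

{\em Step 2: the good event.} With probability at least $1-10|\Nc|^2Te^{-\Lambda}\ge1-1/T$, the following three statements hold.

(A) For all $f,g\in\Nc$, $\omega/2\le\|f-g\|_*\le\omega$. Each pair fails with probability at most $e^{-\pi_\nu\sqrt T}\le e^{-\Lambda}$.

(B) For all $k$, $f,g\in\Nc$ and $p\in\{1,p_k\}$, if $q_s\ge p$ for all $s\le\tau$, then
\begin{align}
|(\hat\beta_k-\beta_k)(f)-(\hat\beta_k-\beta_k)(g)|&\le2\sqrt{\Lambda\tau W/p}+\Lambda\omega/p,\label{eq:b1}\\
|V_k-\tau W|&\le\tau W/2+2\Lambda\omega^2/p .\label{eq:b2}
\end{align}
This is trivial if $W=0$. Otherwise let $X_s=[\ell_s(f)-\ell_s(g)]\mathbf 1\{q_s\ge p\}$. Apply Lemma~\ref{lem:conc} to $\pm\eta w_sX_s$ with $\eta=\min\{p/\omega,\sqrt{\Lambda p/(\tau W)}\}$, and to $\pm p\,w_sX_s^2/(2\omega^2)$.

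(C) Write $g(s)$ for the predictor used in round $s>2^{k_0}$. For all $f$, $r$ and $t$, if $2\Lambda\|f-g(s)\|_\infty\le rq_s$ for all $2^{k_0}<s\le t$, then, summing over these $s$,
\begin{equation}\label{eq:c}
Z_t(f,r)-r\ge\sum_s[R(f)-R(g(s))]-\frac{4\Lambda}r\sum_s\frac{W(f,g(s))}{q_s}-2r .
\end{equation}
For this, apply Lemma~\ref{lem:conc} to $-(\Lambda/r)\zeta_s$ times the predictable indicator of the stated condition. Under that condition, $(\Lambda/r)\zeta_s=v-v^2$ with $v=(\Lambda/r)w_sY_s\in[-\frac12,\frac12]$, and $(v-v^2)^2\le3v^2$.

{\em Step 3: the warm-up does not end too early.} Let $k=k_0$, so that $\Lambda\hat\rho_k\le1/K$ and (B) applies with $p=1$. By (A) and \eqref{eq:b2},
\[
\omega\le2\hat\rho_k\hat b_k,\qquad\tau W\le2V_k+4\Lambda\omega^2\le3\hat\rho_k\hat b_k^2 .
\]
The right side of \eqref{eq:b1} is thus at most $(2\sqrt{3/K}+2/K)\hat b_k\le\hat b_k/12$. Step 1 with $(\beta,\beta')=(\hat\beta_k,\beta_k)$ gives $b_k\ge\hat b_k/2$. Hence $\rho_k\le(1+4+12)\hat\rho_k$, and so $p_{k_0}\le1$.

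{\em Step 4: the rate stays accurate.} Suppose that
\begin{equation}\label{eq:hyp}
q_s\ge p_k\quad\text{for all }s\le2^k .
\end{equation}
Since $\omega\le\rho_kb_k$ and $\tau W\le\rho_kb_k^2$, the right side of \eqref{eq:b1} with $p=p_k$ is at most $b_k/12$. Step 1 gives
\begin{equation}\label{eq:acc}
\beta_k(g_k)\le2^{k/2}/11,\qquad b_k/2\le\hat b_k\le3b_k/2 .
\end{equation}
By \eqref{eq:b2}, $|V_k-\tau W|\le\tau W/2+\rho_kb_k^2/500$. Together with (A), this yields $\hat\rho_k\le6\rho_k+\rho_k/125$ and $\rho_k\le4.5\hat\rho_k+\rho_k/250$. Thus
\begin{equation}\label{eq:rho}
\rho_k/5\le\hat\rho_k\le7\rho_k .
\end{equation}

By Step 3, \eqref{eq:hyp} holds at $k_0$. If it holds at some $k\ge k_0$, then \eqref{eq:rho} gives $q_s\ge\min\{1,4p_k\}\ge p_k\ge p_{k+1}$ in epoch $k$. By induction, \eqref{eq:hyp}--\eqref{eq:rho} hold for all $k\ge k_0$, and $p_k\le q_s\le7K\Lambda\rho_k$ in these epochs.

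For an epoch $k$ of the warm-up, either $p_k>1$, or \eqref{eq:hyp} holds and $1<K\Lambda\hat\rho_k\le7K\Lambda\rho_k$. In both cases $q_s=1\le7K\Lambda\rho_k$. With \eqref{eq:rhon}, this proves the asserted bound on $q_s$.

{\em Step 5: the check never fails.} Fix $f\in\Nc$ and a round $t$ in epoch $k\ge k_0$. Put $S=2^k\Delta^\circ(f)+2\sqrt T\in[16,4T]$, and choose a power of two $r\in[S/16,S/8]$.

For $k_0\le j\le k$, \eqref{eq:acc} gives $b_j(f,g_j)\le2^{(j-k)/2}S$. Since $q_s\ge p_j$ in epoch $j$,
\[
\frac{\|f-g_j\|_\infty}{q_s}\le\frac S{10^3\Lambda},\qquad\frac{2^jW(f,g_j)}{q_s}\le\frac{2^{j-k}S^2}{10^3\Lambda}.
\]
So (C) applies, and the two subtracted terms in \eqref{eq:c} total at most $0.128S+S/4\le S/2$. By \eqref{eq:acc}, the first sum in \eqref{eq:c} is at least
\[
(t-2^{k_0})\Delta^\circ(f)-\sum_{j\le k}2^{j/2}/11\ge(t-2^{k_0})\Delta^\circ(f)-\sqrt T/3 .
\]
Finally, $\hat b_{k_0}(f,f)\ge b_{k_0}(f,f)/2$ gives $\hat\beta_{k_0}(f)\ge2^{k_0}\Delta^\circ(f)/2-\sqrt T/4$. The left side of \eqref{eq:check} is therefore at least
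\[
t\Delta^\circ(f)/2-\tfrac7{12}\sqrt T-S/2\ge-2\sqrt T .
\]

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\mathsf B_p$ be the label law with mass $p$ at $y_+$ and mass $1-p$ at $y_-$. For $a\in[-1,1]$, let $-s_+$ and $s_-$ be one-sided derivatives at $a$ of $\Lc(\cdot,y_+)$ and $\Lc(\cdot,y_-)$. Then $s_\pm\in[c_0,1]$, and
\begin{equation}\label{eq:pa}
a\text{ minimizes the risk under }\mathsf B_{p(a)},\qquad p(a)=\frac{s_-}{s_++s_-}\in\Big[\frac{c_0}2,1-\frac{c_0}2\Big].
\end{equation}

Environment $j\in\{0,1\}$ draws the inputs as $\nu$ does. It draws labels from $\nu_\xv$ up to time $t$, from $\nu^j_\xv$ in $J$, and from $\mathsf B_{p(f_j(\xv))}$ afterwards. It is a mixture of fixed sequences, so the safety guarantee applies to it.

Let the transcript $\mathcal T$ consist of the learner's randomness, the inputs up to $t'$, all labels up to $t$, and the labels requested in $J$. For $s\le t'$, put $\gamma^j_s=\Lc(\hat y_s,y_s)-\ell_s(f_j)$ if $y_s$ belongs to $\mathcal T$. Otherwise let $\gamma^j_s$ be the mean of this difference over $y_s\sim\nu^j_{\xv_s}$. The event
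\[
E_j=\Big\{\sum_{s\le t'}\gamma_s^j>(A+3)\sqrt T\Big\}
\]
depends only on $\mathcal T$.

{\em The event $E_j$ is rare in environment $j$.} Given $\mathcal T$, the unrequested labels in $J$ are independent with laws $\nu^j_{\xv_s}$. By \eqref{eq:pa}, every round after $t'$ has nonnegative conditional expected regret against $f_j$. So, given $\mathcal T$, the regret is at least $\sum_s\gamma^j_s$ plus a centered martingale sum of variance at most $4T$. By Chebyshev's inequality, that sum is at least $-3\sqrt T$ with probability at least $1/2$. Hence $\Pr_j(E_j)\le2\delta$.

{\em One of the events is likely under $\nu$.} We may assume that $\EE N_J\le|J|\mu/(8\bar\sigma)$. Put
\[
\gamma_s=\gamma_s^0+\gamma_s^1+a_s\sigma(\xv_s)\mathbf 1\{s\in J\}.
\]
Since \eqref{eq:sep} forces $\sigma\le12$, we have $|\gamma_s|\le16$. Condition on the past and on $(\xv_s,\hat y_s,a_s)$. If $y_s$ belongs to $\mathcal T$, the conditional mean of $\gamma^0_s+\gamma^1_s$ is at least $-\phi(\xv_s)$. Otherwise \eqref{eq:sep} applies. Thus $\EE_s\gamma_s\ge-\EE\phi$ for $s\le t$, and $\EE_s\gamma_s\ge\mu$ for $s\in J$.

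By Chebyshev's inequality, $\sum_s\gamma_s\ge|J|\mu-t\EE\phi-32\sqrt T$ with probability at least $3/4$. By Markov's inequality, $\bar\sigma N_J\le|J|\mu/2$ with probability at least $3/4$. When both hold, \eqref{eq:long} gives
\[
\sum_s(\gamma^0_s+\gamma^1_s)\ge(2A+7)\sqrt T .
\]
Therefore $\Pr_\nu(E_j)\ge1/4$ for some $j$.

By the chain rule, the divergence from the law of $\mathcal T$ under $\nu$ to its law in environment $j$ is at most $I\,\EE N_J$. Data processing on $E_j$ gives
\[
I\,\EE N_J\ge\tfrac14\log\frac1{2\delta}-\log2\ge\tfrac18\log\frac1\delta ,
\]
where the last step uses $\delta\le2^{-10}$.

\section{Proof of Lemma~\ref{lem:interval}}\label{app:interval}

{\em Step 1: contamination.} Given $f_0,f_1\in\Fc$, put $u=f_1-f_0$ and $\iota=\frac{c_0}2\,{\rm sgn}\,u(\xv)$. For $\vartheta\in(0,1)$, define
\[
\nu^0_\xv=(1-\vartheta)\nu_\xv+\vartheta\,\mathsf B_{p(f_0(\xv))-\iota},\qquad
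\nu^1_\xv=(1-\vartheta)\nu_\xv+\vartheta\,\mathsf B_{p(f_1(\xv))+\iota}.
\]
We may take $I=-\log(1-\vartheta)$.

The risk of $a$ under $\mathsf B_p$ is $\Lc(a,y_-)-p\chi(a)$, where $\chi=\Lc(\cdot,y_-)-\Lc(\cdot,y_+)$ has slopes at least $2c_0$. By \eqref{eq:pa}, the excess risk of $a$ over $f_0(\xv)$ under the first two-point law is at least $\iota[\chi(a)-\chi(f_0(\xv))]$. Its excess risk over $f_1(\xv)$ under the second is at least $\iota[\chi(f_1(\xv))-\chi(a)]$. These add up to at least $c_0^2|u(\xv)|$. Hence the left side of \eqref{eq:sep} is at least
\begin{equation}\label{eq:cont}
\vartheta c_0^2|u(\xv)|-(1-\vartheta)\phi(\xv).
\end{equation}

{\em Step 2: a bound for every $\nu$.} By (a2), we can fix $f_0,f_1$ with $\EE|u|>0$. Fix $\vartheta$ so close to $1$ that \eqref{eq:cont} has positive mean $\mu$, and take $\sigma=\vartheta c_0^2|u|+(1+\vartheta)\phi\le10$. Choose an integer $Q\ge2$ with $(Q-1)\mu/2\ge4+A'$. Then \eqref{eq:long} holds for $J=(t,Qt]$ whenever $t\ge\sqrt T$, and Lemma~\ref{lem:two} gives
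\[
\EE N_{(t,Qt]}\ge c\min\{t,\log(1/\delta)\}.
\]
This step does not use finite dimension, and it settles the misspecified case.

Now let $\nu$ be well-specified, so that $\Delta(f)=\EE\phi_f$. Put $\epsilon=\sqrt T/t$ and $n=n_\nu(\epsilon)$. By the bound just proved, we may assume that $n$ exceeds any given constant. Below, $c$ and $C$ denote positive constants depending only on $(\nu,\Fc,\Lc,A)$.

{\em Step 3: splitting the second moment.} Let $f^\star\in\Fc$ be a Bayes predictor. There is a measurable subgradient $\psi_0(\xv,y)\in[-1,1]$ of $\Lc(\cdot,y)$ at $f^\star(\xv)$ such that, almost surely,
\[
\EE[\psi_0\mid\xv]\,(a-f^\star(\xv))\ge0\quad\text{for all }a\in[-1,1].
\]
At an endpoint, take the one-sided derivative. At an interior point, take a convex combination of the two one-sided derivatives with conditional mean zero.

Put $\psi=\psi_0-\EE[\psi_0\mid\xv]$. For $f\in\Fc$, the remainder
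\[
r_f=\Lc(f(\xv),y)-\Lc(f^\star(\xv),y)-\psi\cdot(f-f^\star)(\xv)
\]
is then nonnegative, and $\EE[r_f\mid\xv]=\phi_f(\xv)$.

Choose $f_0,f_1$ attaining at least half of the supremum in \eqref{eq:n}. Put $u=f_1-f_0$, $H=\EE\phi+\epsilon$ and $\xi=\psi u$. The loss of $f_1$ minus that of $f_0$ equals $\xi+r_{f_1}-r_{f_0}$, and
\[
|r_{f_1}-r_{f_0}|\le\min\{3|u|,\ r_{f_0}+r_{f_1}\}.
\]
Thus $W(f_0,f_1)\le2\EE\xi^2+6\|u\|_\infty H$, and
\[
(n-1)/2\le7\|u\|_\infty/H+2\EE\xi^2/H^2 .
\]
On the finite-dimensional space $\mathcal V$, seminorms with the same null space are equivalent. Hence $\|u\|_\infty\le C\,\EE|u|$ and $\|\xi\|_\infty^2\le C\,\EE\xi^2$. It follows that $\EE|u|\ge cnH$ or $\EE\xi^2\ge cnH^2$.

{\em Step 4: the two cases.} In each case we construct laws satisfying \eqref{eq:sep} with
\begin{equation}\label{eq:goal}
\EE\sigma=(2A'+2)H,\qquad\bar\sigma\le CH,\qquad I\le C/n .
\end{equation}

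Suppose that $\EE|u|\ge cnH$. Use Step 1 with $\vartheta=(2A'+2)H/(c_0^2\EE|u|)\le C/n\le1/2$ and $\sigma=\vartheta c_0^2|u|$. Then \eqref{eq:sep} follows from \eqref{eq:cont}, and \eqref{eq:goal} holds.

Suppose that $\EE\xi^2\ge cnH^2$. Put $\eta=(2A'+2)H/\EE\xi^2$, so that $\eta^2\|\xi\|_\infty^2\le C/n\le1/4$. Since $\EE[\xi\mid\xv]=0$, we may define the probability laws
\[
d\nu^0_\xv=(1+\eta\xi)\,d\nu_\xv,\qquad d\nu^1_\xv=(1-\eta\xi)\,d\nu_\xv .
\]
From $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we may take $I=\eta^2\|\xi\|_\infty^2$. The left side of \eqref{eq:sep} equals
\[
2R_\xv(a)-R_\xv(f_0(\xv))-R_\xv(f_1(\xv))+\eta\,\EE[\xi(\xi+r_{f_1}-r_{f_0})\mid\xv]
\ \ge\ \eta\,\EE[\xi^2\mid\xv]-\tfrac32\phi(\xv).
\]
So \eqref{eq:sep} and \eqref{eq:goal} hold with $\sigma=\eta\,\EE[\xi^2\mid\xv]$.

In both cases $\mu\ge2A'H$. For $J=(t,2t]$ we get $|J|\mu/2\ge A'(t\,\EE\phi+\sqrt T)$, which implies \eqref{eq:long}. Lemma~\ref{lem:two} and \eqref{eq:goal} now give $\EE N_J\ge c\min\{t,\ n\log(1/\delta)\}$, and $J\subseteq(t,Qt]$.

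\end{document}
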